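# Improve Across Tasks: The Price of Never Forgetting in Linear Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a linear representation must be if it is learned online and may never get worse on a task it has already served. In the model of Bullins, Hazan, Kalai and Livni (2019), with regularization $\lambda$, the smallest squared Frobenius norm that permits average regret $\varepsilon$ on long task sequences is

$$\frac{1+o(1)}{3\pi^2}\left(\ln^3\frac{1}{\lambda\varepsilon}-\ln^3\frac1\lambda\right).$$

It is attained by an efficient algorithm that only appends features, and the lower bound holds even for learners that rotate, rescale and discard features. If each task's loss may deteriorate by $\delta\ge\varepsilon$, the answer for fixed $\lambda$ becomes $\Theta(\ln^2\frac1\delta\,\ln\frac1\varepsilon)$.

**Keywords:** Representation learning, online learning, forgetting, lower bounds.

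## 1. Introduction

A shared representation is rarely trained only once. It is released, tasks are solved on top of it, and it is revised as more tasks arrive. The owner of an earlier task would like to know that a revision will not make that task harder. Regret bounds give no such assurance, since they charge each task only on the round in which it appears.

Here we ask: what does it cost to promise that no task is ever forgotten? We work in the model of Bullins et al. (2019), where a representation is a matrix $M$ of unit Frobenius norm, and its loss on a task is the regularized empirical loss of a linear sub-learner. Their Frank-Wolfe algorithm adds one feature per task and shrinks all earlier features to make room. A learner could avoid forgetting by keeping everything it ever deployed, but its norm would then grow. The norm is the model's measure of capacity: on isotropic inputs, $\|M\|_F^2$ is proportional to $\mathbb E\|M^\top\mathbf x\|^2$, which controls the sub-learner's sample size in the standard bounds. We therefore measure the cost of the promise by $\|M\|_F^2$, which we call the *budget*.

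We find the optimal budget, including its leading constant. For fixed $\lambda$ and regret polynomially smaller than the number of tasks $T$, it is of order $\ln^3T$. Allowing a little forgetting separates the three logarithms: two pay for stability, and one pays for low regret. We also show that, on long sequences, protecting only the *observed* tasks is asymptotically as expensive as protecting every possible task.

### 1.1. Related Work

The convex formulation of multi-task feature learning goes back to Argyriou et al. (2008). Denevi et al. (2018) and Bullins et al. (2019) give online algorithms with guarantees for future tasks, but do not protect past ones. The generic remedy is to update rarely and keep all iterates. Online gradient descent with $N$ batches has regret $O(T/(\lambda\sqrt N))$, and this dependence on $N$ is optimal for general convex losses (Chen et al., 2020). The resulting budget is $O((\lambda\varepsilon)^{-2})$. We know of no earlier polylogarithmic upper bound, and no lower bound.

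Growing a frozen representation is a familiar strategy in lifelong learning (Balcan et al., 2015; Rusu et al., 2016; Cao et al., 2022), and Peng and Risteski (2022) give an algorithm for linear features that avoids forgetting. The guarantees in this line of work assume shared low-dimensional structure. Our tasks are arbitrary.

Several of our tools come from elsewhere. Our update is a matrix form of the multiplicative rule for online covering (Buchbinder and Naor, 2009). Semidefinite versions of covering were studied by Elad et al. (2016) with scalar variables, and Nikolov et al. (2026) treat a different online program with a matrix variable. Resolvent integrals were used as online potentials by Eghbali et al. (2018). Squared logarithms are known to arise in the matrix Carleson embedding theorem, and the idea of combining a martingale with triangular truncation comes from that setting (Nazarov et al., 2002). Geometrically rising stakes come from one-way trading (El-Yaniv et al., 2001). Algorithm 2 uses the subspace-growing step of Boutsidis et al. (2015) and the capped matrices of Warmuth and Kuzmin (2008).

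## 2. Problem Setup

A *task* $\tau$ is a finite list of examples $(\mathbf x_i,y_i)_{i=1}^m$, with $\mathbf x_i$ in the unit ball of $\mathbb R^d$ and $y_i\in\{-1,1\}$. The loss $\ell(a,y)$ is nonnegative, convex and 1-Lipschitz in $a$, with $\ell(0,y)\le1$. A *representation* is a matrix with $d$ rows and any number of columns, possibly none. For $\lambda\in(0,1]$ its loss is

$$\mathcal L_\lambda(M;\tau):=\min_{\mathbf w}\ \frac\lambda2\|\mathbf w\|^2+\frac1m\sum_{i=1}^m\ell(\mathbf w^\top M^\top\mathbf x_i,y_i).$$

We write $A\bullet B=\operatorname{tr}(A^\top B)$, and $\|\cdot\|_{\rm sp}$ for the spectral norm.

In round $t=1,\dots,T$, the learner deploys $M_t$ and then receives $\tau_t$. It knows $T$ and may be randomized. Let $B_t:=M_tM_t^\top$ and

$$\mathrm{Regret}_T:=\sum_{t=1}^T\mathcal L_\lambda(M_t;\tau_t)-\min_{\|M\|_F\le1}\sum_{t=1}^T\mathcal L_\lambda(M;\tau_t).$$

The learner is *$\varepsilon$-accurate* if $\mathbb E[\mathrm{Regret}_T]\le\varepsilon T$ on every fixed sequence. It has *budget* $\rho$ if $\|M_t\|_F^2\le\rho$ always. It is *$\delta$-stable* if it always satisfies

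$$\mathcal L_\lambda(M_t;\tau_s)\le\mathcal L_\lambda(M_s;\tau_s)+\delta\qquad\text{for all }s\le t,$$

and it *never forgets* if it is 0-stable.

The learner is *append-only* if each $M_{t+1}$ is obtained from $M_t$ by adding zero or more columns. This is much stronger than never forgetting. Old classifiers remain valid after padding with zeros, and the loss of every task, observed or not, is nonincreasing in time.

Throughout, we set $K:=\ln\frac1\varepsilon$, $\Lambda:=\ln\frac1{\lambda\varepsilon}$, and

$$\rho^\star:=\frac1{\pi^2}\int_{\Lambda-K}^{\Lambda}x^2\,dx=\frac1{3\pi^2}\left(\ln^3\frac1{\lambda\varepsilon}-\ln^3\frac1\lambda\right).$$

Thus $K\Lambda^2/(3\pi^2)\le\rho^\star\le K\Lambda^2/\pi^2$. We assume that $\varepsilon$ and $\delta$ are below a sufficiently small absolute constant. Every $o(1)$ tends to zero with $\varepsilon$, uniformly in the other parameters.

### 2.1. Main Results

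Our first result is an upper bound that does not depend on the dimension or the horizon.

**Theorem 1** *Let $T\ge\Lambda^3/(\lambda\varepsilon)$. Algorithm 1 is deterministic, append-only and $\varepsilon$-accurate. It has budget $(1+o(1))\rho^\star$ and uses $O(\rho^\star/(\lambda\varepsilon))$ columns.*

This budget is optimal, even under the weaker promise.

**Theorem 2** *Let $\ell$ be the hinge loss and $d\ge\Lambda^3/(\lambda\varepsilon)$. An $\varepsilon$-accurate learner needs budget at least $(1-o(1))\rho^\star$ if either*

*(a) it never forgets and $T\ge(\lambda\varepsilon)^{-5}$, or*

*(b) it is append-only and $T\ge\Lambda^3/(\lambda\varepsilon)$.*

For example, fix $\lambda$ and $\beta\in(0,1)$. The optimal append-only budget for regret $T^\beta$ is asymptotic to $(1-\beta)^3\ln^3T/(3\pi^2)$. For learners that never forget it is $\Theta(\ln^3T)$, with the same leading constant when $\beta>4/5$.

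Finally, we quantify what is saved by tolerating some forgetting.

**Theorem 3** *Let $\delta\ge\varepsilon$ and $T\ge(\lambda\varepsilon)^{-5}$. Algorithm 2 is $\delta$-stable and $\varepsilon$-accurate, with budget $O(\ln^2\frac1{\lambda\delta}\,\ln\frac1\varepsilon)$. For the hinge loss and $d\ge\Lambda^3/(\lambda\varepsilon)$, every such learner needs budget $\Omega(\ln^2\frac1\delta\,\ln\frac1\varepsilon)$.*

The two bounds match up to an absolute constant whenever $\delta\le\lambda$.

## 3. Algorithms and Proofs

We first reduce the regret to an eigenvalue problem, and then control that eigenvalue with updates that only increase the matrix. The two lower bounds share one construction, given in Section 3.4.

### 3.1. Linearization

The following is the rank-one gradient formula of Bullins et al. (2019), together with a bound on its size. The vector $\mathbf v$ is read off the sub-learner's dual solution.

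**Lemma 4** *For every $M$ and $\tau$ there is a vector $\mathbf v$ with $\|\mathbf v\|\le1$ and $\|M^\top\mathbf v\|^2\le\lambda$ such that, for all $N$,*

$$\mathcal L_\lambda(M;\tau)-\mathcal L_\lambda(N;\tau)\le\frac{\|N^\top\mathbf v\|^2-\|M^\top\mathbf v\|^2}{2\lambda}.\tag{1}$$

**Proof** The function $F(\mathbf u)=\frac1m\sum_i\ell(\mathbf u^\top\mathbf x_i,y_i)$ is convex and 1-Lipschitz. If $\mathbf w$ is optimal for $M$, then $\lambda\mathbf w=M^\top\mathbf v$ for some $-\mathbf v\in\partial F(M\mathbf w)$, and $\|\mathbf v\|\le1$. For every $\mathbf w'$,

$$\begin{aligned}\frac\lambda2\|\mathbf w'\|^2+F(N\mathbf w')&\ge F(M\mathbf w)+\mathbf v^\top M\mathbf w+\frac\lambda2\|\mathbf w'\|^2-\mathbf v^\top N\mathbf w'\\&\ge\mathcal L_\lambda(M;\tau)+\frac{\|M^\top\mathbf v\|^2-\|N^\top\mathbf v\|^2}{2\lambda}.\end{aligned}$$

This proves Eq. 1. Put $a=\|M^\top\mathbf v\|^2/(2\lambda)=\frac\lambda2\|\mathbf w\|^2$. Taking $N=0$ gives $a\le\mathcal L_\lambda(M;\tau)\le1-a$, so $a\le1/2$. ■

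Let $\mathbf v_t$ be this vector for $(M_t,\tau_t)$. Summing Eq. 1 gives

$$2\lambda\cdot\mathrm{Regret}_T\le\Big\|\sum_t\mathbf v_t\mathbf v_t^\top\Big\|_{\rm sp}-\sum_t\mathbf v_t^\top B_t\mathbf v_t.\tag{2}$$

We call $\mathbf v_t^\top B_t\mathbf v_t\in[0,\lambda]$ the *gain* in round $t$.

### 3.2. Algorithm

Algorithm 1 spends its budget more slowly as its accumulated gain grows. Updates collect in a buffer $Q$ until they are large enough to become a column. Each round takes one call to the sub-learner and two eigendecompositions.

---
**Algorithm 1** Append-Only Representation Learner

**Input:** $T,\lambda,\varepsilon$. Let $C(g):=\pi^{-2}\big(\ln(\Lambda^3/g)+6\big)^2$.

Initialize $M_1$ with no columns, $Q=0$ and $g_0=\lambda\varepsilon$. **For** $t=1,\dots,T$:

1. Deploy $M_t$, receive $\tau_t$, and compute $\mathbf v_t$.
2. Set $g_t=g_{t-1}+\mathbf v_t^\top B_t\mathbf v_t/T$ and $\eta_t=C(g_t)/(Tg_t-C(g_t))$.
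3. Add $\eta_t\mathbf z_t\mathbf z_t^\top$ to $Q$, where $\mathbf z_t=(B_t+Q+g_tI)^{1/2}\mathbf v_t$.
4. Let $\mu$ be the top eigenvalue of $Q$, with unit eigenvector $\mathbf e$. If $\mu>g_0$, set $M_{t+1}=[M_t,\sqrt\mu\,\mathbf e]$ and subtract $\mu\mathbf e\mathbf e^\top$ from $Q$. Otherwise set $M_{t+1}=M_t$.

---

The next lemma is used in the proofs of both Theorem 1 and Theorem 3.

**Lemma 5** *Let $\|\mathbf v_t\|\le1$, $0<\gamma_1\le\dots\le\gamma_n$, and $\eta_t>0$ with $1+1/\eta_t\le\kappa\gamma_t$. Starting from $A_1=0$, define*

$$S_t=A_t+\gamma_tI,\qquad A_{t+1}=A_t+\eta_tS_t^{1/2}\mathbf v_t\mathbf v_t^\top S_t^{1/2}.$$

*If $\operatorname{tr}A_{n+1}+\gamma_n\le U$, then*

$$\Big\|\sum_{t=1}^n\mathbf v_t\mathbf v_t^\top\Big\|_{\rm sp}\le\frac{\kappa\gamma_n}{\pi^2}\Big(\ln\frac U{\gamma_n}+6\Big)^2.$$

**Proof** Put $\gamma_0=0$ and $S_{n+1}=A_{n+1}+\gamma_nI$. Fix a unit vector $\mathbf u$, and for $s>0$ let

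$$f_t(s)=\mathbf u^\top(S_t+sI)^{-1}\mathbf u,\qquad\psi_t(s)=\mathbf u^\top(S_t+sI)^{-1}S_t^{1/2}\mathbf v_t.$$

With $\mathbf z=S_t^{1/2}\mathbf v_t$, we have $S_{t+1}\succeq S_t+\eta_t\mathbf z\mathbf z^\top$ and $\mathbf z^\top(S_t+sI)^{-1}\mathbf z\le1$. The Sherman–Morrison formula therefore gives $f_t-f_{t+1}\ge\psi_t^2/(1+1/\eta_t)$. Hence $\sum_t\psi_t(s)^2\le\kappa D(s)$, where

$$D(s):=\sum_t\gamma_t(f_t-f_{t+1})=\sum_t(\gamma_t-\gamma_{t-1})(f_t-f_{n+1}).$$

Since $f_t\le1/(\gamma_t+s)$ and $f_{n+1}\ge1/(U+s)$, we have both $D(s)\le\ln(1+\gamma_n/s)$ and $D(s)\le\gamma_nU/s^2$. In particular,

$$D(s)\le\min\big\{\sqrt{\gamma_n/s},\ \gamma_n/s,\ \gamma_nU/s^2\big\}.$$

For $a>0$ we have $\int_0^\infty\frac{\sqrt a}{(a+s)\sqrt s}\,ds=\pi$. Applying this to the eigenvalues of $S_t$ gives $\mathbf u^\top\mathbf v_t=\frac1\pi\int_0^\infty\psi_t(s)s^{-1/2}\,ds$. By Minkowski's integral inequality,

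$$\Big(\sum_t(\mathbf u^\top\mathbf v_t)^2\Big)^{1/2}\le\frac{\sqrt\kappa}\pi\int_0^\infty\sqrt{\frac{D(s)}s}\,ds\le\frac{\sqrt{\kappa\gamma_n}}\pi\Big(4+\ln\frac U{\gamma_n}+2\Big).$$

The last step uses the three bounds on $(0,\gamma_n)$, $(\gamma_n,U)$ and $(U,\infty)$, respectively. ■

### 3.3. Proof of Theorem 1

By Lemma 4, $g_t\in[\lambda\varepsilon,2\lambda]$, and $C$ is decreasing on this interval. The assumption on $T$ gives $C(g_t)/(Tg_t)\le C(g_0)/\Lambda^3=o(1)$. Thus $\eta_t$ is positive and equals $(1+o(1))C(g_t)/(Tg_t)$.

At the start of each round, $0\preceq Q\preceq g_0I$. Indeed, by interlacing, a rank-one update lifts at most one eigenvalue above $g_0$, and step 4 removes it. Let $A_t=B_t+Q$ at the start of round $t$. Step 4 preserves this sum, so $A_t$ follows the recursion of Lemma 5 with $\gamma_t=g_t$.

We first bound the budget. We have $\|\mathbf z_t\|^2\le T(g_t-g_{t-1})+2g_t$. Since $C(g)/g$ is decreasing,

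$$\operatorname{tr}A_{T+1}=\sum_t\eta_t\|\mathbf z_t\|^2\le(1+o(1))\left(\int_{\lambda\varepsilon}^{2\lambda}\frac{C(g)}g\,dg+2C(g_0)\right).$$

Substitute $x=\ln(1/g)$, so that $C(g)=x^2/\pi^2+O(\Lambda\ln\Lambda)$. The expression in large parentheses is then

$$\rho^\star+O(K\Lambda\ln\Lambda+\Lambda^2)=(1+o(1))\rho^\star.$$

This bounds $\|M_t\|_F^2$. Each column has squared norm above $\lambda\varepsilon$, which bounds the number of columns.

It also follows that $\operatorname{tr}A_{T+1}+g_T\le\Lambda^3$. Moreover, $1+1/\eta_t=Tg_t/C(g_t)\le\kappa g_t$ for $\kappa=T/C(g_T)$. Lemma 5 with $U=\Lambda^3$ yields

$$\Big\|\sum_t\mathbf v_t\mathbf v_t^\top\Big\|_{\rm sp}\le Tg_T=\lambda\varepsilon T+\sum_t\mathbf v_t^\top B_t\mathbf v_t.$$

By Eq. 2, the regret is at most $\varepsilon T/2$. ■

### 3.4. Proof of Theorem 2

Consider a learner with budget $\rho$. We may assume $\rho\le\Lambda^3$, since otherwise there is nothing to prove. Let $\tau(\mathbf x)$ be the task with the single example $(\mathbf x,1)$. For the hinge loss, direct minimization gives

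$$\mathcal L_\lambda(M;\tau(\mathbf x))=\varphi\!\left(\frac{\|M^\top\mathbf x\|^2}\lambda\right),\qquad\varphi(q)=\begin{cases}1-q/2,&q\le1,\\1/(2q),&q\ge1.\end{cases}$$

Note that $1-q/2\le\varphi(q)\le1$ for all $q\ge0$.

**One block.** A block has parameters $n,k,c$ and uses $n$ coordinates of its own. Draw uniform signs $\sigma_1,\dots,\sigma_n$ and define, on these coordinates,

$$\mathbf x_i=\sum_{j\le i}\frac{\sigma_j\mathbf e_j}{i-j+1},\qquad Y_i=\pi^2I-\mathbb E\Big[\sum_{l=i}^n\mathbf x_l\mathbf x_l^\top\,\Big|\,\sigma_1,\dots,\sigma_i\Big],\qquad Y_{n+1}=\pi^2I.$$

Then $\|\mathbf x_i\|^2<2$, and

$$0\preceq Y_i\preceq\pi^2I,\qquad\mathbb E[Y_{i+1}\mid\sigma_1,\dots,\sigma_i]=Y_i+\mathbf x_i\mathbf x_i^\top.\tag{3}$$

Only $Y_i\succeq0$ needs an argument. In the conditional expectation defining $Y_i$, off-diagonal entries involving a coordinate $j>i$ vanish, and the corresponding diagonal entries are at most $\pi^2/6$. On the first $i$ coordinates its quadratic form is

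$$\sum_{l=i}^n\Big(\sum_{j\le i}\frac{\sigma_j\xi_j}{(l-i)+(i-j)+1}\Big)^2\le\pi^2\|\xi\|^2.$$

This is Hilbert's inequality, which states that the matrix $\big(\frac1{a+b+1}\big)_{a,b\ge0}$ has norm $\pi$ (Hardy et al., 1952, Chapter IX).

The block consists of $n$ epochs of $k$ rounds. Given $\sigma_1,\dots,\sigma_i$, list an orthonormal eigenbasis of $Y_{i+1}$ for each of the two values of the next sign. For $i=n$, list the standard basis twice. The *probes* of epoch $i$ are the tasks $\tau(\sqrt{\lambda2^{-s}}\,\mathbf y)$, where $\mathbf y$ is one of these $2n$ vectors and $s\in\{0,\dots,\lfloor\Lambda\rfloor-1\}$.

Each round of epoch $i$ independently presents a uniformly random probe with probability $\varepsilon$, and $\tau(c\mathbf x_i)$ otherwise. A given probe thus has probability at least $p:=\varepsilon/(2n\Lambda)$. The probes reveal nothing about future signs. Their purpose is to make the learner keep what it has deployed.

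**The sequence.** We concatenate $J$ independent blocks on disjoint coordinates and pad with $\tau(0)$. Write $H_n=\sum_{i\le n}1/i$. Block $j$ has $k_j=\lfloor T/(Jn_j)\rfloor$, and its parameters will satisfy

$$n_j\ge3,\qquad Jn_j\le\frac{2\Lambda^2}{\lambda\varepsilon},\qquad c_j^2\le\frac12,\qquad c_j^2H_{n_j}^2\le\lambda n_j.\tag{4}$$

The blocks then fit in $T$ rounds and $d$ dimensions, all examples lie in the unit ball, and $k_j\ge T/(2Jn_j)$. The weights $\omega_j:=k_jc_j^2$ will satisfy $\omega_{j+1}=e^h\omega_j$ for some $h>0$.

Within block $j$, let $\bar B_i$ be the average of $B_t$ over epoch $i$, restricted to the block's coordinates, and put

$$G_j:=\sum_{i=1}^{n_j}\mathbb E\big[\mathbf x_i^\top\bar B_i\mathbf x_i\big].$$

Stability bounds $\sum_jG_j$ from above, and accuracy bounds it from below.

**Lemma 6** *An append-only learner satisfies $\sum_jG_j\le\pi^2\rho$. If $T\ge(\lambda\varepsilon)^{-5}$, a $\delta$-stable learner satisfies*

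$$\sum_jG_j\le(1+o(1))\,\pi^2(1-4\delta)^{-\max_jn_j}\Big(\rho+2\delta\sum_jn_j^2\Big).$$

**Proof** Fix a block, and let $\bar B_{n+1}$ be the restriction of $B_T$ to it. For a $\delta$-stable learner we claim that

$$\mathbb E[\bar B_{i+1}\bullet Y_{i+1}]\ge\theta\,\mathbb E[\bar B_i\bullet Y_{i+1}]-2\pi^2n\delta,\qquad\theta:=\frac{1-4\delta}{1+1/(pk)}.\tag{5}$$

Condition on all signs and on the learner's internal randomness, and fix a listed vector $\mathbf y$ of epoch $i$. For a round $t$ of this epoch, let $a_t=\mathbf y^\top B_t\mathbf y$, and let $s_t\ge0$ be the least integer with $2^{s_t}\ge a_t$. This scale is available because $a_t\le\Lambda^3$, and it satisfies $2^{s_t}\le1+2a_t$.

Call $t$ a *hit* if the probe $(\mathbf y,s_t)$ is presented. Let $m$ be the largest $a_t$ over the hits, or zero if there are none. If $t$ is a hit, then stability and the formula for $\varphi$ give $\mathbf y^\top B_{t'}\mathbf y\ge a_t-2\delta\,2^{s_t}$ for all $t'\ge t$. Consequently,

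$$\mathbf y^\top\bar B_{i+1}\mathbf y\ge(1-4\delta)m-2\delta.$$

The value $a_t$ is fixed before the task of round $t$ is drawn. So in that round the running maximum over hits increases in expectation by at least $p\,\mathbb E[a_t-m]$. Summing over the epoch gives $\mathbb E m\ge pk\,\mathbb E[\mathbf y^\top\bar B_i\mathbf y-m]$. Combining the last two inequalities,

$$\mathbb E[\mathbf y^\top\bar B_{i+1}\mathbf y]\ge\theta\,\mathbb E[\mathbf y^\top\bar B_i\mathbf y]-2\delta.$$

Sum this over the eigenbasis of $Y_{i+1}$, weighted by the eigenvalues, and remove the conditioning. This proves Eq. 5.

Let $\Phi_i=\mathbb E[\bar B_i\bullet Y_i]\ge0$. The signs after $\sigma_i$ are independent of $(\bar B_i,\sigma_1,\dots,\sigma_i)$, so Eqs. 3 and 5 imply

$$\Phi_{i+1}\ge\theta\big(\Phi_i+\mathbb E[\mathbf x_i^\top\bar B_i\mathbf x_i]\big)-2\pi^2n\delta.$$

Unrolling gives $G_j\le\pi^2\theta^{-n}(\mathbb E\operatorname{tr}\bar B_{n+1}+2n^2\delta)$. The traces sum to at most $\rho$ over the blocks. Finally, by Eq. 4,

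$$\frac n{pk}\le\frac{4\Lambda(Jn)^3}{\varepsilon T}\le32\Lambda^7e^{-\Lambda}=o(1),$$

so $\theta^{-n}\le(1+o(1))(1-4\delta)^{-n}$. This proves the second statement.

For an append-only learner, $\bar B_{i+1}\succeq\bar B_i$. Hence Eq. 5 holds with $\theta=1$ and $\delta=0$, and the same unrolling proves the first statement. ■

**Lemma 7** *An $\varepsilon$-accurate learner satisfies*

$$\sum_jG_j\ge(1-e^{-h})(1-\varepsilon)\sum_j(\ln n_j-1)^2-\frac{4\lambda\varepsilon T}{\omega_1}.$$

**Proof** Replace every task after block $j$ by $\tau(0)$. This does not change $G_1,\dots,G_j$. Let $V_j=\sum_{l\le j}\omega_lG_l$. At most $\varepsilon T$ probes appear in expectation, so the learner's expected loss is at least $T-\varepsilon T-V_j/(2\lambda)$.

Compare with the single unit column $\mathbf u=\sigma/\sqrt{n_j}$ on block $j$. It satisfies $(\mathbf u^\top\mathbf x_i)^2=H_i^2/n_j$, so by Eq. 4 its loss on $\tau(c_j\mathbf x_i)$ lies on the linear part of $\varphi$. Also,

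$$\frac1n\sum_{i\le n}H_i^2\ge\Big(\frac{\ln n!}n\Big)^2\ge(\ln n-1)^2.$$

The comparator's expected loss is therefore at most $T-(1-\varepsilon)\omega_j(\ln n_j-1)^2/(2\lambda)$. Accuracy implies

$$V_j\ge(1-\varepsilon)\omega_j(\ln n_j-1)^2-4\lambda\varepsilon T.$$

With $V_0=0$, summation by parts gives

$$\sum_jG_j=\sum_j\frac{V_j-V_{j-1}}{\omega_j}\ge(1-e^{-h})\sum_j\frac{V_j}{\omega_j}.$$

The lemma follows because $(1-e^{-h})\sum_j1/\omega_j\le1/\omega_1$. ■

To complete the proof of Theorem 2, take $h=1/K$ and $J=\lfloor K(K-3\ln K)\rfloor$, and set

$$q_j=\varepsilon K^2e^{jh},\qquad n_j=\Big\lceil\frac{\Lambda^2}{\lambda q_j}\Big\rceil,\qquad\omega_j=\frac{T\lambda q_j}{8J\Lambda^2},\qquad c_j^2=\frac{\omega_j}{k_j}.$$

We check Eq. 4. We have $\varepsilon K^2\le q_j\le1/K$ and $3\le n_j\le2\Lambda^2/(\lambda q_j)$, which gives the bound on $Jn_j$. Next, $k_j\ge T/(2Jn_j)\ge2\omega_j$, so $c_j^2\le1/2$. Lastly $H_{n_j}\le2\Lambda$, so $c_j^2H_{n_j}^2/n_j\le2\lambda q_j\le\lambda$.

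Now $4\lambda\varepsilon T/\omega_1\le32\Lambda^2$ and $\ln n_j-1\ge\Lambda-2\ln K-jh$. Comparing the sum with an integral,

$$h\sum_j(\ln n_j-1)^2\ge\int_{\Lambda-K+\ln K}^{\Lambda-2\ln K-1}x^2\,dx\ge\pi^2\rho^\star-(3\ln K+1)\Lambda^2.$$

Since $\rho^\star=\Theta(K\Lambda^2)$ and $1-e^{-h}=(1-o(1))h$, Lemma 7 gives $\sum_jG_j\ge(1-o(1))\pi^2\rho^\star$. In both cases of the theorem, Lemma 6 gives $\sum_jG_j\le(1+o(1))\pi^2\rho$. ■

### 3.5. Proof of Theorem 3

**Lower bound.** We may again assume $\rho\le\Lambda^3$. Use the same construction with

$$h=1,\qquad J=\lfloor K/4\rfloor,\qquad n_j=n=\lfloor\delta^{-1/2}\rfloor,\qquad c_j^2=\tfrac\lambda2e^{j-J}.$$

Eq. 4 holds because $n\le\varepsilon^{-1/2}$ and $H_n^2\le2n$. Moreover $\omega_1\ge\lambda T\varepsilon^{3/4}/K$, so $4\lambda\varepsilon T/\omega_1\le1$. Lemmas 6 and 7 give

$$2\pi^2(\rho+2J)\ge\sum_jG_j\ge\tfrac12J(\ln n-1)^2-1.$$

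Hence $\rho=\Omega(K\ln^2\frac1\delta)$.

**Upper bound.** By Eq. 1, a part of $B_t$ with spectral norm at most $\lambda\delta$ can be changed freely without violating stability. Algorithm 2 uses such a part, $Z$, to collect gain that is spread over many directions. In each phase, the permanent features can then be confined to $O(1/(\lambda\delta))$ dimensions, however small $\varepsilon$ is.

---
**Algorithm 2** Stable Representation Learner

**Input:** $T,\lambda,\varepsilon,\delta$. Let $\gamma=\lambda\delta$, $r=\lceil64/\gamma\rceil$, $W=8\ln^2r$, and $\mathcal Z=\{Z:0\preceq Z\preceq\gamma I,\ \operatorname{tr}Z\le\gamma r\}$.

Initialize $P=0$ and $\Gamma=\lambda\varepsilon T$. Each phase begins with $A=\Pi=R=Z=0$. **For** $t=1,\dots,T$:

1. Deploy $M_t=(P+A+\Pi/r+Z)^{1/2}$, receive $\tau_t$, and compute $\mathbf v_t$. Let $\mathbf a_t=\Pi\mathbf v_t$ and $\mathbf b_t=\mathbf v_t-\mathbf a_t$.
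2. Add $(W/\Gamma)\mathbf z\mathbf z^\top$ to $A$, where $\mathbf z=(A+I/r)^{1/2}\mathbf a_t$.
3. Add $\mathbf b_t\mathbf b_t^\top$ to $R$. If $R$ has an eigenvalue $\mu>\Gamma/32$, with unit eigenvector $\mathbf e$, subtract $\mu\mathbf e\mathbf e^\top$ from $R$ and add $\mathbf e\mathbf e^\top$ to $\Pi$.
4. Replace $Z$ by the Frobenius projection of $Z+\mathbf v_t\mathbf v_t^\top/\sqrt T$ onto $\mathcal Z$.
5. If the total gain of the phase has reached $\Gamma$, add $A+\Pi/r$ to $P$, double $\Gamma$, and begin a new phase.

---

The matrix $P+A+\Pi/r$ never decreases, so $B_s\preceq B_t+\gamma I$ for $s\le t$. By Eq. 1, $\mathcal L_\lambda(M_t;\tau)\le\mathcal L_\lambda(M_s;\tau)+\delta/2$ for every task $\tau$. In particular, the learner is $\delta$-stable.

Now fix a phase, and let sums run over its rounds. Its total gain is at most $\Gamma+1$. The assumption on $T$ gives $\Gamma\ge\max\{2\sqrt T,W,32\}$.

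By induction and interlacing, $\Pi$ is an orthogonal projection, $\Pi R=0$, and $0\preceq R\preceq(\Gamma/32)I$ after each round. The matrix $\sum_t\mathbf b_t\mathbf b_t^\top$ is the sum of $R$ and the removed terms $\mu\mathbf e\mathbf e^\top$. These have mutually orthogonal ranges, and each $\mu\le\Gamma/32+1$. Therefore

$$\Big\|\sum_t\mathbf b_t\mathbf b_t^\top\Big\|_{\rm sp}\le\frac\Gamma{16}.\tag{6}$$

We claim that the rank of $\Pi$ stays below $r$. When $\mathbf e$ is added, it is orthogonal to every $\mathbf a_t$ so far, so $\sum_t(\mathbf e^\top\mathbf v_t)^2=\sum_t(\mathbf e^\top\mathbf b_t)^2\ge\Gamma/32$. If the rank reached $r$, the fixed matrix $\gamma\Pi\in\mathcal Z$ would have gained at least $\gamma r\Gamma/32\ge2\Gamma$ by that time.

Step 4 is projected online gradient ascent, started at zero with step $1/\sqrt T$. The gradients and the elements of $\mathcal Z$ have Frobenius norm at most 1, the latter because $\gamma^2r\le65\gamma\le1$. Its regret over any prefix is therefore at most $\sqrt T$ (Zinkevich, 2003). The phase would thus have gained at least $2\Gamma-\sqrt T>\Gamma+1$, a contradiction. This proves the claim.

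The range of $A$ stays inside that of $\Pi$. Hence step 2 increases $\operatorname{tr}A$ by $(W/\Gamma)\,\mathbf v_t^\top(A+\Pi/r)\mathbf v_t$, which is at most $W/\Gamma$ times the gain. It follows that $\operatorname{tr}A\le2W$. Apply Lemma 5 to the vectors $\mathbf a_t$, with $\gamma_t=1/r$, $\eta_t=W/\Gamma$, $\kappa=2r\Gamma/W$ and $U=2W+1$. Since $r$ is large,

$$\Big\|\sum_t\mathbf a_t\mathbf a_t^\top\Big\|_{\rm sp}\le\frac{2\Gamma}{\pi^2W}\big(\ln(Ur)+6\big)^2\le\frac\Gamma{16}.\tag{7}$$

As $\mathbf v_t\mathbf v_t^\top\preceq2\mathbf a_t\mathbf a_t^\top+2\mathbf b_t\mathbf b_t^\top$, Eqs. 6 and 7 show that the phase contributes at most $\Gamma/4$ to the spectral norm in Eq. 2.

Let $\Gamma$ now be the threshold of the last phase that contains a round. All phases together contribute at most $\Gamma/2$. If this is the first phase, Eq. 2 bounds the regret by $\varepsilon T/4$. Otherwise the preceding phase gained at least $\Gamma/2$, and the regret is at most zero.

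Finally, the total gain is at most $\lambda T$, so there are at most $\log_2(1/\varepsilon)+2$ phases. Each adds at most $2W+1$ to the trace, and $\operatorname{tr}Z\le65$. The budget is therefore $O(\ln^2\frac1{\lambda\delta}\ln\frac1\varepsilon)$. ■

## 4. Discussion

A linear representation can be learned with low regret and no forgetting at a polylogarithmic cost in capacity, and we have determined that cost asymptotically. Appending features is already an optimal way to keep the promise. The freedom to revise old features does not help, because rare, unpredictable tasks force the learner to preserve what it has deployed.

The cost comes from tasks that change over time. If tasks are i.i.d. and the horizon is long, a learner can deploy nothing for $O((\lambda\varepsilon)^{-2})$ rounds, run online gradient descent on the side, and freeze the averaged iterate. It then competes with the best representation for the task distribution at budget one.

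Our bounds leave three points open. We do not determine the leading constant in Theorem 3, or its dependence on $\lambda$ when $\lambda$ is superpolynomially smaller than $\delta$. We also do not know whether Theorem 2(a) holds at the shorter horizons of Theorem 2(b). Beyond these, it would be interesting to know the price of protecting past tasks only on average, where rare probes lose their force.
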